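\documentclass[12pt]{article}

\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbS}{{\mathbb S}}
\newcommand{\bbB}{{\mathbb B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\calL}{{\cal L}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The minimax rate, up to logarithmic factors, for the shape of convex density contours in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density contours of a star-shaped distribution on $\bbR^p$ are dilates of a single shape. The known error bounds for nonparametric estimators of this shape require a sample size $n$ at least exponential in $p$. We treat smaller samples, assuming that the center is known and that the contours are convex. The density generator is arbitrary and unknown. The loss is the mean absolute logarithm of the ratio between the estimated and true radii, the two shapes being scaled to enclose equal volumes. For $p^{160}\le n\le \exp(cp/\log p)$, we prove that the minimax risk lies between $c/\log n$ and $C(\log p)^3/\log n$. The upper bound is attained by a convex estimator that uses only the directions of the observations. As $p\to\infty$, uniformly consistent estimation is possible if and only if $\log n/\log p\to\infty$. We also obtain, up to the same logarithmic factor, the minimax Kullback--Leibler risk for log-concave densities in a similar range of $n$. No computational efficiency is claimed.
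\end{abstract}

\section{Introduction}
\label{sec:introduction}

A star-shaped distribution has a density of the form $h(r(x))$, $x\in\bbR^p$, where $r$ is positively homogeneous (Kamiya, Takemura and Kuriki \cite{KTK08}; see also Fern\'andez, Osiewalski and Steel \cite{FOS95}). The model frees both the generator $h$ and the shape $Z=\{r=1\}$ of the contours from parametric assumptions. Kamiya \cite{Kam17} estimated $Z$ by taking the $p$th root of a kernel estimator of the density of the direction $x/\|x\|$, and proved strong consistency for fixed $p$. For log-concave densities with homothetic contours, Xu and Samworth \cite{XS21} bounded the uniform relative error of another estimator by a multiple of $n^{-1/(p+1)}\log^3n$.

These results give no information unless $n$ is at least exponential in $p$, and what is known about smaller samples is discouraging. Goyal and Rademacher \cite{GR09} showed that $2^{c\sqrt p}$ uniform points are needed to learn a convex body up to a small symmetric difference. Eldan \cite{Eld11} showed that polynomially many points do not even determine its volume up to a constant factor. It is thus natural to ask whether a nonparametric shape can be estimated at all in high dimensions.

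In this paper, we answer the question for convex contours with a known center. We assume nothing about the generator, and no smoothness, symmetry or roundness of the contours. Let $R(n,p)$ be the minimax risk for the mean relative error of the radius, defined in \eqref{eq:loss} below, and put $k=\log n/\log p$. We prove that
\begin{equation}
\label{eq:summary}
c\left(\frac1{\log n}+\frac1{k^2\log k}\right)\le R(n,p)\le C\,\frac{\log^2k}{k}
\qquad\text{for } p^{160}\le n\le e^{cp/\log p},
\end{equation}
where $c$ and $C$ are universal constants. Hence the rate is $1/\log n$ up to a factor $\log^3p$. For example, if $n=\exp(p^{\alpha})$ with $0<\alpha<1$, then $R(n,p)=p^{-\alpha+o(1)}$. For each fixed $\epsilon\le1/2$ and large $p$, accuracy $\epsilon$ is reached with $p^{C\epsilon^{-1}\log^2(1/\epsilon)}$ observations.

The starting point is the $p$th root in Kamiya's estimator. It turns a Kullback--Leibler error as large as $\epsilon p$ in the density of the direction into a relative error $\epsilon$ in the shape. The main task is then to count convex bodies at this accuracy. We represent a uniform point of a body, approximately, as a function $T$ of a Gaussian vector, and classify bodies by the Hermite coefficients of $T$ of low degree. Gaussian noise of variance $\beta$ suppresses the other coefficients. Such noise would ordinarily blur the boundary by $\sqrt\beta$. We construct $T$ so that the loss is only of order $\beta$, up to a logarithm, and this gives the correct power of $\log n$.

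Hermite expansions were used by Klivans, O'Donnell and Servedio \cite{KOS08} to learn convex sets under a known Gaussian distribution. Recently, Bizeul and Klartag \cite{BK25} found the rate $\log p/\log n$ for the regression of Lipschitz functions under Gaussian and some other log-concave designs. In our problem there are no responses, and the distribution itself has to be estimated. For log-concave density estimation in fixed dimension, see \cite{KS16} and \cite{KDR19}. Our upper bound uses one deep recent result, a case of the Kannan--Lov\'asz--Simonovits inequality \cite{BKL26}. Other sources of ideas are named where they are used.

The paper is arranged as follows. Section \ref{sec:model} defines the model and the loss. We give the estimator in Section \ref{sec:estimator} and bound its risk in Sections \ref{sec:covariance}--\ref{sec:rate}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:remarks} discusses what remains open.

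\section{Convex contours and the error in their shape}
\label{sec:model}

In this section, we define the estimation problem and list the results that we take from the literature.

Let $\bbB$ be the Euclidean unit ball of $\bbR^p$, $p\ge2$, and let $\sigma$ be the uniform probability measure on $\bbS^{p-1}$. For a convex body $K$, write $\mu_K$ for the uniform distribution on $K$. If ${\bf 0}\in K$, put $\rho_K(u):=\max\{t\ge0:tu\in K\}$. The direction of a point drawn from $\mu_K$ then has the density
\[
f_K(u):=\rho_K(u)^p\,\vol(\bbB)/\vol(K)
\]
with respect to $\sigma$.

Suppose that $x_1,\ldots,x_n$ are independent with density $h(r(x))$, where $r=r_K$ is the gauge of a convex body $K$ containing the origin in its interior. Whatever $h$ is, the directions $u_i:=x_i/\|x_i\|$ have density $f=f_K$ (Theorem 4.1 of \cite{KTK08}). Since a scale factor can be absorbed into $h$, we take $\vol(K)=\vol(\bbB)$. Then the shape is $Z=\partial K=\{f(u)^{1/p}u:u\in\bbS^{p-1}\}$.

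An estimator of $Z$ is a set $\hat Z=\{\hat f(u)^{1/p}u:u\in\bbS^{p-1}\}$, where $\hat f$ is a probability density with respect to $\sigma$ that depends on the sample. In other words, $\hat Z$ bounds a star-shaped set $\hat K$ with the same volume as $K$. We use the loss
\begin{equation}
\label{eq:loss}
\Delta(\hat Z,Z):=\int\left|\log\frac{\hat f(u)^{1/p}}{f(u)^{1/p}}\right|f(u)\,\sigma(du),
\end{equation}
the relative error of the radius averaged over the direction of a new observation $x$. Put $R(n,p):=\inf_{\hat Z}\sup_{K,h}\E\Delta(\hat Z,Z)$. Since $\int f\log_+(\hat f/f)\,d\sigma\le1/e$, we have
\begin{equation}
\label{eq:loss-KL}
\KL(f\|\hat f)\le p\,\Delta(\hat Z,Z)\le\KL(f\|\hat f)+1.
\end{equation}

This loss controls prediction regions. If $\Delta(\hat Z,Z)\le\epsilon$, Markov's inequality gives $\Prob(x\in te^{\epsilon/\delta}\hat K)\ge\Prob(x\in tK)-\delta$ for all $t,\delta>0$. Some averaging over directions is unavoidable. Indeed, $\bbB$ and the convex hull of $\bbB$ with a point of norm $2$ are at Hausdorff distance $1$, while their uniform distributions are exponentially close in total variation.

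Below, $c$ and $C$ are positive universal constants that may change from line to line. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. For a random vector, $\|\xi\|_2:=(\E\|\xi\|^2)^{1/2}$. We write $\gamma$ for the standard Gaussian measure on $\bbR^p$, $\zeta$ for a vector with law $\gamma$, $W_2$ for the quadratic Wasserstein distance, and $K^\circ$ for the polar body. A distribution is isotropic if it has mean ${\bf 0}$ and covariance $I$, and $K$ is isotropic if $\mu_K$ is. We use the following facts.

\begin{enumerate}
\item[(F1)] If $K$ is isotropic, then $\bbB\subset K\subset(p+1)\bbB$ (\cite{KLS95}), and every one-dimensional marginal of $\mu_K$ has density at most $1$ (\cite{LV07}).

\item[(F2)] For a density $e^{-V}$ on a convex set, with $V$ smooth and $\nabla^2V$ positive definite, $\Var F\le\E[\nabla F^T(\nabla^2V)^{-1}\nabla F]$ (Brascamp and Lieb \cite{BL76}). If the set is $\bbR^p$ and $\nabla^2V\preceq\beta I$, then the covariance matrix is at least $\beta^{-1}I$ (the Cram\'er--Rao inequality).

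\item[(F3)] If a vector has a positive log-concave density on $\bbR^p$, then its direction has density $f_L$ for a convex body $L$ containing the origin in its interior (Ball \cite{Bal88}; Section 2.5 of \cite{BGVV14}).

\item[(F4)] If $Y$ is isotropic and log-concave, then $\Var(Y^TMY)\le C\|M\|_F^2$ for all symmetric matrices $M$. This is the quadratic case of the Poincar\'e inequality $\Var F(Y)\le C\,\E\|\nabla F(Y)\|^2$ (Theorem 1.1 of \cite{BKL26}). It was obtained earlier by Letwin \cite{Let26}, building on Chen and Klartag \cite{CK26}.
\end{enumerate}

\section{Estimation of a convex shape}
\label{sec:estimation}

In this section, we define an estimator and prove the upper bound in \eqref{eq:summary}.

\subsection{The estimator}
\label{sec:estimator}

In Sections \ref{sec:covariance}--\ref{sec:approximation} we construct, for every integer $m$ with $50\le m\le p$, a finite family $\calQ_m$ of probability densities on $\bbR^p$ with the following properties.
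\begin{enumerate}
\item[(Q1)] $\log|\calQ_m|\le Cp^{3m+2}$.
\item[(Q2)] Each $q\in\calQ_m$ equals $e^{-U}$ with $U$ convex and $(p+1)$-Lipschitz, and $\int\|x\|q(x)dx\le2\sqrt p$.
\item[(Q3)] For every isotropic convex body $K$, some $q\in\calQ_m$ satisfies
$\KL(\mu_K\|q)\le Cp(\log^2m)/m$.
\end{enumerate}

Suppose $p^{160}\le n\le e^p$, and put $k:=\log n/\log p$ and $m:=\lfloor k/3\rfloor-3$, so that $50\le m\le p$. Consider the matrices $A$ and vectors $v$ with entries in $p^{-10}{\mathbb Z}$ such that $\|A\|\le 2p^6$, $\|A^{-1}\|\le2p^6$ and $\|v\|\le p+2$. If $y$ has density $q\in\calQ_m$, then by (F3) the direction of $A(y+v)$ has density $f_L$ for a convex body $L$ of volume $\vol(\bbB)$. Let $\calL$ be the set of all these bodies. Then
\begin{equation}
\label{eq:size}
\log|\calL|\le Cp^{3m+3}\le Cn/p^6.
\end{equation}

Let $\Gamma$ be the matrix with columns $u_1,\ldots,u_p$, which is almost surely invertible. Choose $\hat L\in\calL$ to maximize
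\[
\sum_{i=p+1}^n\log f_L\left(\Gamma^{-1}u_i/\|\Gamma^{-1}u_i\|\right),
\]
breaking ties in a fixed order. Our estimator is
\[
\hat f_n:=f_{\Gamma\hat L},\qquad
\hat Z_n:=\left\{\hat f_n(u)^{1/p}u:u\in\bbS^{p-1}\right\}.
\]
It is the boundary of a convex body. The criterion is the likelihood of the directions, which Tyler \cite{Tyl87} maximized over ellipsoids.

\subsection{Conditional covariance matrices}
\label{sec:covariance}

In this subsection, we show that a very noisy observation of a uniform point leaves most eigenvalues of its covariance matrix close to one.

Let $K$ be isotropic and $X\sim\mu_K$. Let $a(t,\theta)$ and $A(t,\theta)$ be the mean and covariance of the distribution proportional to $\exp(\theta^Tx-t\|x\|^2/2)\mu_K(dx)$. By (F2), $A(t,\theta)\preceq I/t$. Write $a_t$ and $A_t$ for their values at $\theta=tX+B'_t$, where $B'$ is a Brownian motion independent of $X$. This is Eldan's stochastic localization \cite{Eld13}, in the form used in \cite{KL25}. There is a Brownian motion $B$ such that
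\[
da_t=A_t\,dB_t,\qquad dA_t=\sum_{l=1}^p\Xi_{l,t}\,dB^l_t-A_t^2\,dt,
\]
where $(\Xi_{l,t})_{ij}$ are the third central moments of the same distribution. We first prove that the eigenvalues $\lambda_i$ of $A_t$ satisfy
\begin{equation}
\label{eq:eigen}
\E\sum_{i=1}^p(1+\lambda_i^2)\,1(|\lambda_i-1|\ge1/2)\le Cpe^{-c/t},\qquad0<t\le t_*,
\end{equation}
for a universal $t_*\in(0,1]$. The proof is a two-sided version of the iteration of Guan \cite{Gua24} (see also \cite{KL25}), shortened by (F4).

In an eigenbasis of $A_t$, write the third central moments as $(\lambda_i\lambda_j\lambda_l)^{1/2}\kappa_{ijl}$. Then $\kappa_{ijl}=\E Y_iY_jY_l$ for an isotropic log-concave $Y$. Fix $i$ and let $M=(\kappa_{ijl})_{j,l}$. By (F4), $\|M\|_F^2=\E[Y_i\,Y^TMY]\le C\|M\|_F$. Thus $\sum_{j,l}\kappa_{ijl}^2\le C$ for every $i$. For a smooth function $F$, It\^o's formula gives
\begin{equation}
\label{eq:ito}
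\frac d{dt}\E\tr F(A_t)
=\E\Big[\frac12\sum_{i,j,l}\kappa_{ijl}^2\lambda_i\lambda_j\lambda_lF_{ij}-\sum_i\lambda_i^2F'(\lambda_i)\Big],
\end{equation}
where $F_{ij}$ is the average of $F''$ over the interval between $\lambda_i$ and $\lambda_j$.

For $q\ge1$ and $1/4\le b\le1/2$, take
\[
w(\lambda)=e^{-qb}\cosh\{q(\lambda-1)\},\qquad\chi=\frac w{1+w},\qquad F(\lambda)=(1+\lambda^2)\chi(\lambda).
\]
Then $\chi\ge1/3$ where $|\lambda-1|\ge b$. Also $|\chi'|\le q\chi(1-\chi)$, $|\chi''|\le3q^2\chi(1-\chi)$ and $1-\chi\le Ce^{-\lambda}$. It follows that
\[
F''\le Cq^2\chi\ \text{ on }[0,2],\qquad F''\le2+Cq^2(1+\lambda)^{-2}\ \text{ on }[0,\infty).
\]
Let $\Lambda:=\max(\lambda_i,\lambda_j,\lambda_l)\le1/t$. If $\Lambda\le2$, then $\lambda_i\lambda_j\lambda_lF_{ij}\le Cq^2\{F(\lambda_i)+F(\lambda_j)\}$, because the maximum of $\chi$ on an interval is attained at an endpoint. If $\Lambda>2$, we use $F_{ij}\le2+Cq^2/\{(1+\lambda_i)(1+\lambda_j)\}$ to get
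\[
\lambda_i\lambda_j\lambda_lF_{ij}\le2\Lambda^3+Cq^2\Lambda\le C(q^2+1/t)F(\Lambda).
\]
Finally, $-\lambda^2F'(\lambda)\le qF(\lambda)$, since $F'\ge0$ on $[1,\infty)$. Hence the right-hand side of \eqref{eq:ito} is at most $C_1(q^2+1/t)\E\tr F(A_t)$ for a universal $C_1$, and
\begin{equation}
\label{eq:doubling}
\E\tr F(A_t)\le2^{C_1}e^{C_1q^2t}\,\E\tr F(A_{t/2}).
\end{equation}

Now put $\alpha=1/(8C_1)$, $t_j=2^{-j}t$, $\delta_j=2^{-j/4}/30$, $q_j=\alpha\delta_j/t_j$ and $z_j=\delta_j^2/t_j=2^{j/2}/(900t)$. Let $b_0=1/2$ and $b_{j+1}=b_j-\delta_j$. Then $b_j>1/4$, and $q_j\ge1$ if $t_*$ is small. Let $F_j$ be the function with parameters $(q_j,b_j)$, and let $G_j:=p^{-1}\E\tr F_j(A_{t_j})$. By treating the cases $|\lambda-1|\ge b_{j+1}$ and $|\lambda-1|<b_{j+1}$ separately, we find $F_j\le3F_{j+1}+4e^{-\alpha z_j}$. Thus \eqref{eq:doubling} gives
\[
G_j\le Ce^{\alpha z_j/8}(G_{j+1}+e^{-\alpha z_j}).
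\]
Since $\sum_{i\le j}z_i\le4z_j$, iteration yields
\[
G_0\le\sum_{j<J}C^{j+1}e^{-\alpha z_j/2}+C^Je^{\alpha z_J/2}G_J.
\]
The coefficients of the equation for $A_t$ are bounded, because $K$ is. So $\Prob(\|A_t-I\|>1/4)\le C_Ke^{-c_K/t}$ with constants depending on $K$, and therefore $G_J\le4e^{-\alpha z_J}+C_K'\exp(-c_K2^J/t)$. Letting $J\to\infty$, we obtain $G_0\le Ce^{-c/t}$, which implies \eqref{eq:eigen}.

For $0<\eta\le1/2$, we shall write
\begin{equation}
\label{eq:s}
\ell:=\log(1/\eta),\qquad s:=c_0/\sqrt\ell.
\end{equation}
The universal constant $c_0$ is so small that $s^2\le t_*$ and that the two bounds of the form $Ce^{-c/s^2}$ occurring below are at most $\eta^2$.

Next we show that a Gaussian vector is close to a moderate dilate of $K$:
\begin{equation}
\label{eq:near}
\E\dist(\zeta,2s^{-1}K)^2\le\eta^2p.
\end{equation}
The martingale comparison used here goes back to Eldan and Lehec \cite{EL14}; compare also \cite{Biz26}. Let $\tilde A_t$ be $A_t$ with its eigenvalues below $1/2$ raised to $1/2$, and let $\tilde a_t:=\int_0^t\tilde A\,dB$. By \eqref{eq:eigen}, $\E\|\tilde a_{s^2}-a_{s^2}\|^2\le Cs^2pe^{-c/s^2}$. The function
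\[
\Psi(t,x):=\E\dist\left(x+\tfrac12\sqrt{s^2-t}\,\zeta,\ K\right)^2
\]
is convex in $x$. Hence the drift $\frac12\tr\{\nabla^2\Psi\,(\tilde A_t^2-I/4)\}$ of $\Psi(t,\tilde a_t)$ is nonnegative. Since $a_{s^2}\in K$, we get
\[
\E\dist(s\zeta/2,K)^2\le\E\dist(\tilde a_{s^2},K)^2\le Cs^2pe^{-c/s^2},
\]
and \eqref{eq:near} follows. In particular, every random vector $\xi$ with values in $(p+1)K^\circ$, however it depends on $\zeta$, satisfies
\begin{equation}
\label{eq:width}
\E\,\zeta^T\xi\le Cp\sqrt\ell+\eta\sqrt p\,\|\xi\|_2.
\end{equation}

\subsection{A Gaussian representation}
\label{sec:representation}

In this subsection, we construct the map on which the upper bound rests.

Let $K$ be isotropic, let $\eta,\ell,s$ be as in \eqref{eq:s}, and let $G=(b,g)$ be standard Gaussian in $\bbR^p\times\bbR^p$. We claim that there are a smooth Lipschitz map $T:\bbR^{2p}\to K$ and a positive semidefinite matrix function $E$ such that $\partial_gT$ is symmetric and positive semidefinite, and
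\begin{gather}
\label{eq:T1}
DT\,(DT)^T\preceq C\sqrt\ell\;\partial_gT+E,\qquad\E\tr E(G)\le\eta^2p,\\
\label{eq:T2}
W_2(\text{law of }T(G),\mu_K)\le\eta\sqrt p.
\end{gather}
The important feature of \eqref{eq:T1} is that an expression quadratic in the derivative is bounded by a linear one. We use $b$ to generate a noisy observation $y=\zeta+sX$, with $\zeta$ independent of $X\sim\mu_K$, and then use $g$ to generate $sX$ given $y$.

We start with $y$, using a reparametrization of the flow of Kim and Milman \cite{KM12}. The law of $\zeta+tX$ solves the continuity equation with velocity $\E[X\mid\zeta+tX=y]=a(t^2,ty)$. For $0\le t\le1$ this velocity is smooth, bounded and Lipschitz. Its flow $\Phi_t$, with $\Phi_0(b)=b$, therefore carries $\gamma$ to the law of $\zeta+tX$. The Jacobian $M_t=D\Phi_t(b)$ solves
\[
\dot M_t=t\bar A_tM_t,\qquad M_0=I,
\]
where $\bar A_t:=A(t^2,t\Phi_t(b))$ has the law of $A_{t^2}$.

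Let $M^0_t$ solve the same equation with $\bar A_t-(\bar A_t-2I)_+$ in place of $\bar A_t$. Then $\|M_t^0\|\le e$. The difference $M^1_t:=M_t-M^0_t$ satisfies $\dot M^1_t=t\bar A_tM^1_t+t(\bar A_t-2I)_+M_t^0$. Since $\|t\bar A_t\|\le1/t$, for almost every $t$ we have
\[
\frac d{dt}\frac{\|M^1_t\|_F}t\le e\,\|(\bar A_t-2I)_+\|_F.
\]
Moreover, $M^1_t=O(t^2)$ as $t\to0$. By \eqref{eq:eigen} and Minkowski's inequality,
\begin{equation}
\label{eq:flow}
M_sM_s^T\preceq2e^2I+2M^1_s(M^1_s)^T,\qquad s^{-2}\,\E\|M_s^1\|_F^2\le Cpe^{-c/s^2}.
\end{equation}

The conditional law $\nu_y$ of $sX$ given $y$ has density proportional to $\exp(y^Tx-\|x\|^2/2)$ on $sK$. We approximate a transport from $\gamma$ to $\nu_y$ by Sinkhorn's iteration. Fix $0<\tau\le1$, put $\varphi_0=0$, and define the smooth functions
\begin{align*}
\psi_j(y,x)&:=\tau\log\int\exp\left\{\frac{g^Tx-\varphi_j(y,g)}\tau\right\}\gamma(dg),\\
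\varphi_{j+1}(y,g)&:=\tau\log\int\exp\left\{\frac{g^Tx-\psi_j(y,x)}\tau\right\}\nu_y(dx).
\end{align*}
After normalization, the two integrands define a law of $g$ given $x$ and a law of $x$ given $g$. Gradients and Hessians below are taken in $x$ or $g$, with $y$ fixed. We have $\nabla^2\psi_j=\Cov(g|x)/\tau$ and $\nabla^2\varphi_{j+1}=\Cov(x|g)/\tau$. If $0\preceq\nabla^2\varphi_j\preceq I$, the second part of (F2) gives $\nabla^2\psi_j\succeq(1+\tau)^{-1}I$, and the first part then gives $\nabla^2\varphi_{j+1}\preceq I$. Thus, for all $j$,
\begin{equation}
\label{eq:hessians}
0\preceq\nabla^2\varphi_j\preceq I,\qquad\nabla^2\psi_j+\tau I\succeq I.
\end{equation}
This is the argument of Chewi and Pooladian \cite{CP23}.

We also need to control the dependence on $y$. The following contraction estimate is a discrete counterpart of the curvature bound for transport maps due to Kolesnikov \cite{Kol14}. Fix a unit vector $w$, and let a dot now denote the derivative with respect to $y$ in the direction $w$. Then
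\[
\dot\psi_j=-\E[\dot\varphi_j|x],\qquad
\dot\varphi_{j+1}=\E[\tau w^Tx-\dot\psi_j|g]+(\text{a function of }y).
\]
Let $L_j$ be the least constant such that $(v^T\nabla\dot\varphi_j)^2\le L_j^2\,v^T\nabla^2\varphi_jv$ for all $v,y,g$. Thus $L_0=0$. By \eqref{eq:hessians}, $\nabla^2\varphi_j\preceq(1+\tau)^{-1}(\nabla^2\varphi_j+\tau I)$, so (F2) gives
\[
\Var(\dot\varphi_j|x)\le\tau\,\E[\nabla\dot\varphi_j^T(\nabla^2\varphi_j+\tau I)^{-1}\nabla\dot\varphi_j\,|\,x]\le\frac{\tau L_j^2}{1+\tau}.
\]
Since $\nabla\dot\psi_j=-\Cov(\dot\varphi_j,g|x)/\tau$, the Cauchy--Schwarz inequality yields
\[
(v^T\nabla\dot\psi_j)^2\le\frac{L_j^2}{1+\tau}\,v^T\nabla^2\psi_jv.
\]
Together with \eqref{eq:hessians}, this shows that $\tau w-\nabla\dot\psi_j$ has length at most $\tau+L_j/\sqrt{1+\tau}$ in the norm defined by $(\nabla^2\psi_j+\tau I)^{-1}$. Applying (F2) and the Cauchy--Schwarz inequality in the same way to the law of $x$ given $g$, we obtain
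\[
L_{j+1}\le\tau+L_j/\sqrt{1+\tau}.
\]
Hence $L_j\le\tau/\{1-(1+\tau)^{-1/2}\}\le4$ for all $j$. Put $\Theta(y,g):=\nabla\varphi_{j+1}=\E[x|g]\in sK$, $H:=\partial_g\Theta$ and $N:=\partial_y\Theta$. As $w$ was arbitrary, we have proved that
\begin{equation}
\label{eq:HN}
H=H^T,\qquad0\preceq H\preceq I,\qquad NN^T\preceq16H.
\end{equation}

To see that $\Theta(y,g)$ has nearly the law $\nu_y$, let $d_j:=\int\varphi_j\,d\gamma+\int\psi_j\,d\nu_y$. The measure $\exp\{(g^Tx-\varphi_j-\psi_j)/\tau\}\,\gamma\otimes\nu_y$ has mass one, and its first marginal has $\gamma$-density $\exp\{(\varphi_{j+1}-\varphi_j)/\tau\}$. By Jensen's inequality, $d_j\ge0$ and $\int\varphi_{j+1}d\gamma\le\int\varphi_jd\gamma$. The measure
\[
\pi_j:=\exp\{(g^Tx-\varphi_{j+1}-\psi_j)/\tau\}\,\gamma\otimes\nu_y
\]
has first marginal $\gamma$. Its second marginal $\nu_{y,j}$ satisfies
\[
0\le\tau\KL(\nu_y\|\nu_{y,j})=\int(\psi_j-\psi_{j+1})\,d\nu_y\le d_j-d_{j+1}.
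\]
So this divergence tends to zero, and since $sK$ is bounded, $W_2(\nu_{y,j},\nu_y)\to0$ boundedly in $y$. Under $\pi_j$ we have $\E\|x-\Theta\|^2=\tau\E\tr H\le\tau p$. Taking first $\tau$ small and then $j$ large, we conclude by dominated convergence that
\[
T(b,g):=s^{-1}\Theta(\Phi_s(b),g)
\]
satisfies \eqref{eq:T2}. Furthermore, $\partial_gT=H/s$ and $DT(DT)^T=s^{-2}(H^2+NM_sM_s^TN^T)$. By \eqref{eq:flow} and \eqref{eq:HN}, relation \eqref{eq:T1} holds with $E=2s^{-2}NM^1_s(M_s^1)^TN^T$. The claim is proved.

\subsection{Approximation by finitely many densities}
\label{sec:approximation}

In this subsection, we construct the family $\calQ_m$.

We first attach a smooth density to each isotropic body $K$. Let $X\sim\mu_K$, and let $Y$ be $X$ multiplied by an independent gamma variable with shape and rate $p+1$. Then $\E[Y|X]=X$, and $Y$ has the density
\[
\frac{(p+1)^p}{p!\,\vol(K)}\exp\{-(p+1)r_K(x)\}.
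\]
Its differential entropy is $\Ent(Y)=\log\vol(K)+\log\{p!\,e^p/(p+1)^p\}\le\log\vol(K)+2\log p$.

For $0<\delta\le1/2$, let $e^{-U}$, $U=U_K$, be the density of $Y+\delta\zeta$, with $\zeta$ independent of $(X,Y)$. It is log-concave, and
\[
\nabla U(y)=\E[(p+1)\nabla r_K(Y)\mid Y+\delta\zeta=y]=\delta^{-1}\E[\zeta\mid Y+\delta\zeta=y].
\]
We have
\begin{equation}
\label{eq:U}
\nabla U\in(p+1)K^\circ,\qquad0\preceq\nabla^2U\preceq\delta^{-2}I,\qquad\|\nabla U(y)\|\le\delta^{-2}(\|y\|+2\sqrt p).
\end{equation}
The last bound follows from the second, because $\E\nabla U(Y+\delta\zeta)={\bf 0}$ and $\E\|Y+\delta\zeta\|\le2\sqrt p$. Since $K^\circ\subset\bbB$ by (F1), the density $e^{-U}$ has the properties in (Q2).

The Fisher information $J(\delta):=\E\|\nabla U(Y+\delta\zeta)\|^2$ equals $\delta^{-1}\E\,\zeta^T\nabla U(Y+\delta\zeta)$. By \eqref{eq:width} with $\eta=\delta$,
\[
J(\delta)\le Cp\delta^{-1}\sqrt{\log(1/\delta)}+\sqrt{pJ(\delta)},
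\]
so that $\delta J(\delta)\le Cp\sqrt{\log(1/\delta)}$. By de Bruijn's identity, $\delta J(\delta)$ is the derivative of $\Ent(Y+\delta\zeta)$ with respect to $\delta$. Integrating, and using Jensen's inequality, we obtain
\begin{equation}
\label{eq:own}
\E U(X)\le\E U(Y+\delta\zeta)\le\log\vol(K)+2\log p+Cp\delta\sqrt{\log(1/\delta)}.
\end{equation}

Now let $50\le m\le p$, and fix
\[
\delta=1/m,\qquad\eta=\delta^3,\qquad\ell=3\log m,\qquad\beta=2\ell/m\le1/2.
\]
For every isotropic $K$, choose a map $T_K$ as in Section \ref{sec:representation}. By \eqref{eq:T2}, $\|T_K(G)\|_2\le2\sqrt p$. The projection of $T_K$ on the Hermite polynomials of degree at most $m$ therefore lies in a ball of radius $2\sqrt p$, in a Euclidean space of dimension $d\le p(2p+1)^m$. Partition this ball into at most $(C/\eta)^d$ sets of diameter at most $\eta\sqrt p$. This divides the isotropic bodies into classes. Choose one body $K'$ from each nonempty class, and let $\calQ_m$ consist of the densities $\exp(-U_{K'})$. Then (Q1) and (Q2) hold.

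It remains to verify (Q3). Let $K$ and $K'$ be any two bodies of the same class. Write $T=T_K$, $T'=T_{K'}$ and $U=U_{K'}$, and let $X\sim\mu_K$ and $X'\sim\mu_{K'}$. Define
\[
(PT)(z):=\E\,T(\sqrt{1-\beta}\,z+\sqrt\beta\,G).
\]
The operator $P$ multiplies the Hermite components of degree $j$ by $(1-\beta)^{j/2}$, and $(1-\beta)^{m/2}\le\eta$. Hence
\begin{equation}
\label{eq:same}
\|PT(G)-PT'(G)\|_2\le5\eta\sqrt p.
\end{equation}
By \eqref{eq:U}, any random vectors with $\|\xi\|_2,\|\xi'\|_2\le2\sqrt p$ and $\|\xi-\xi'\|_2\le5\eta\sqrt p$ satisfy
\begin{equation}
\label{eq:continuity}
|\E U(\xi)-\E U(\xi')|\le C\delta p.
\end{equation}

The main step is to show that Jensen's inequality for $P$ can nearly be reversed:
\begin{equation}
\label{eq:reverse}
\E U(T(G))\le\E U(PT(G))+C\beta\ell p.
\end{equation}
Let $B$ be a Brownian motion in $\bbR^{2p}$, put $T_t(z):=\E T(z+\sqrt{1-t}\,G)$, and consider the martingale $X_t:=T_t(B_t)$. Then $X_1$ and $X_{1-\beta}$ have the laws of $T(G)$ and $PT(G)$, respectively. Since $DT_t(B_t)=\E[DT(B_1)|B_t]$, Jensen's inequality and \eqref{eq:T1} give
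\[
DT_t(DT_t)^T\preceq C\sqrt\ell\;\partial_gT_t+\E[E(B_1)|B_t]
\]
at $B_t$. By It\^o's formula and \eqref{eq:U},
\begin{align*}
\E U(X_1)-\E U(X_{1-\beta})
&=\frac12\int_{1-\beta}^1\E\tr\{\nabla^2U(X_t)\,DT_t(DT_t)^T\}\,dt\\
&\le C\sqrt\ell\int_{1-\beta}^1\E\tr\{\nabla^2U(X_t)\,\partial_gT_t\}\,dt+\beta\delta^{-2}\eta^2p.
\end{align*}
The last trace is the divergence of $\nabla U\circ T_t$ with respect to $g$. Write the last $p$ coordinates of $B_t$ as $\sqrt t\,\zeta$. Gaussian integration by parts, followed by \eqref{eq:width} for the body $K'$, yields
\[
\E\tr\{\nabla^2U(X_t)\,\partial_gT_t\}=t^{-1/2}\,\E\,\zeta^T\nabla U(X_t)\le Cp\sqrt\ell+C\eta\delta^{-2}p\le Cp\sqrt\ell.
\]
This proves \eqref{eq:reverse}.

We now combine \eqref{eq:T2}, \eqref{eq:same}, \eqref{eq:continuity} and \eqref{eq:reverse}, and use Jensen's inequality for $T'$. With $\epsilon:=(\log^2m)/m$,
\begin{align*}
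\E U(X)&\le\E U(PT(G))+C\epsilon p\le\E U(PT'(G))+C\epsilon p\\
&\le\E U(T'(G))+C\epsilon p\le\E U(X')+C\epsilon p.
\end{align*}
Since $m\le p$, we have $\log p\le\epsilon p$. Hence \eqref{eq:own} for $K'$ gives
\[
\KL(\mu_K\|e^{-U})=\E U(X)-\log\vol(K)\le\log\frac{\vol(K')}{\vol(K)}+C\epsilon p.
\]
The same inequality holds with $K$ and $K'$ interchanged, and its left-hand side is nonnegative. Therefore $\log\{\vol(K')/\vol(K)\}\le C\epsilon p$, and (Q3) follows.

\subsection{Rate of convergence}
\label{sec:rate}

In this subsection, we bound the risk of the estimator of Section \ref{sec:estimator}. We allow the origin to be any point of $K$, including a boundary point, and assume only that $u_1,\ldots,u_n$ are independent with density $f_K$.

First, we check that
\begin{equation}
\label{eq:bounded}
\sup_u|\log f_L(u)|\le Cp^3\qquad\text{for all }L\in\calL.
\end{equation}
By (Q2), the density of $y+v$ gives mass at least $1/2$ to $8p\bbB$, and it varies on this ball by a factor of at most $e^{Cp^2}$. So the density of its direction is at least $e^{-Cp^2}$, and the corresponding convex body of volume $\vol(\bbB)$ contains $e^{-Cp}\bbB$. Comparing its volume with that of an inscribed cone, we see that it lies in $e^{Cp^2}\bbB$. Applying $A$ and restoring the volume changes these two radii by a factor of at most $4p^{12}$. This proves \eqref{eq:bounded}.

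Next we examine the effect of $\Gamma$. Write $K=A_0(K_0+v_0)$ with $K_0$ isotropic. Since $-v_0\in K_0$, we have $\|v_0\|\le p+1$. We may represent $u_i$ as the direction of $A_0y_i$, with independent $y_i$ uniform on $K_0+v_0$. Then $\Gamma^{-1}K$ is a dilate of
\[
K_1:=A_1(K_0+v_0),\qquad A_1:={\rm diag}\left(\frac{\|A_0y_i\|}{\|A_0\|}\right)_{i\le p}(y_1,\ldots,y_p)^{-1}.
\]
By (F1), $\|y_i\|\le2(p+1)$. Again by (F1), the probability that $\|A_0y_i\|/\|A_0\|\le z$ is at most $2z$, and so is the probability that $y_i$ is within distance $z$ of the span of the other $p-1$ columns. The reciprocals of these distances are the lengths of the rows of $(y_1,\ldots,y_p)^{-1}$. Thus $\kappa:=\max(\|A_1\|,\|A_1^{-1}\|)$ is at most $2(p+1)\sqrt p/z$ with probability at least $1-4pz$. Consequently,
\begin{equation}
\label{eq:kappa}
\Prob(\kappa>t)\le Cp^3/t,\qquad t>0.
\end{equation}

Condition on $y_1,\ldots,y_p$. The directions of $\Gamma^{-1}u_i$, $i>p$, are independent with density $f_{K_1}$. Since $\Gamma$ acts bijectively on directions, $\KL(f_K\|\hat f_n)=\KL(f_{K_1}\|f_{\hat L})$. By \eqref{eq:size}, \eqref{eq:bounded} and Hoeffding's maximal inequality, the conditional expectation of this divergence is at most
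\[
\min_{L\in\calL}\KL(f_{K_1}\|f_L)+Cp^3\sqrt{\frac{\log(2|\calL|)}{n-p}}
\le\min_{L\in\calL}\KL(f_{K_1}\|f_L)+C.
\]

Suppose $\kappa\le p^6$. Round $(A_1,v_0)$ to a nearest grid point $(A,v)$. This pair is admissible, and $\|A^{-1}A_1-I\|\le2p^{-3}$. The affine map $x\mapsto A^{-1}A_1(x+v_0)-v$ moves the points of $K_0$ by at most $Cp^{-2}$, and changes the logarithm of its volume by at most $C$. Take $q$ for $K_0$ as in (Q3). By (Q2), the divergence of the uniform distribution on $A^{-1}K_1-v$ from $q$ is at most $\KL(\mu_{K_0}\|q)+C$. Applying $y\mapsto A(y+v)$ and passing to directions cannot increase it. So the minimum above is at most $Cp(\log^2m)/m$.

In every case, $f_{K_1}\le\{2(p+1)\kappa^2\}^p$ by (F1), so the minimum is at most $Cp^3+2p\log\kappa$. By \eqref{eq:kappa}, the event $\kappa>p^6$ contributes at most $C$ to its expectation.

In view of \eqref{eq:loss-KL}, we have proved the following theorem.

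\begin{theorem}
\label{th:upper}
Let $p\ge 2$, $p^{160}\le n\le e^p$ and $k=\log n/\log p$. For every convex body $K\subset\bbR^p$ containing the origin, the estimator based on $n$ independent directions with density $f_K$ satisfies
\[
\E\KL(f_K\|\hat f_n)\le Cp\,\frac{\log^2k}k,
\]
where $C$ is universal. In particular, for every star-shaped distribution centered at the origin whose shape $Z$ is convex, and whatever its generator, the convex estimator $\hat Z_n$ satisfies
\[
\E\Delta(\hat Z_n,Z)\le C\,\frac{\log^2k}k\le C\,\frac{\log^3p}{\log n}.
\]
\end{theorem}

\section{Lower bounds}
\label{sec:lower}

In this section, we prove the lower bound in \eqref{eq:summary} by means of two families of centrally symmetric bodies. In both cases the observations are uniform on the body. We assume $p^2\le n\le\exp(cp/\log p)$ with $c$ small, which forces $p$ to be large.

\subsection{Products of truncated balls}
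\label{sec:products}

We remove random caps from a ball, as in the constructions of Nazarov \cite{Naz03} and Eldan \cite{Eld11}, and then take products.

We first work in a dimension $d\ge C\log n$ and measure volumes relative to that of the unit ball. For $\theta$ uniform on $\bbS^{d-1}$, let $\omega(t):=\Prob(t|\theta^Te_1|>1/2)$. Then $\omega_1:=\omega(1)\le2e^{-d/8}\le1/(4n)$. The density of $\theta^Te_1$ is proportional to $(1-z^2)^{(d-3)/2}$. Its integral over $[1/2,1]$ is at most $C/d$ times its value at $1/2$, and it changes by a bounded factor on $[1/2,1/2+2/d]$. Hence $\omega(t)\ge c\omega_1$ for $1-1/d\le t\le1$.

Let $N:=\lfloor1/(2\omega_1)\rfloor$, take independent uniform $\theta_1,\ldots,\theta_N$, and put $S_j:=\{x:\|x\|\le1,\ |\theta_j^Tx|>1/2\}$. Each $S_j$ has volume at most $\omega_1$. Let $D_j$ be the part of $S_j$ not covered by the other $S_i$. A point with $1-1/d\le\|x\|\le1$ belongs to $\bigcup_jD_j$ with probability at least $N\omega(\|x\|)(1-N\omega_1)\ge c$. Such points make up more than half of the ball. We can therefore fix the $\theta_j$ so that $\sum_j\vol(D_j)\ge c$.

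For $J\subset\{1,\ldots,N\}$, let $K_J$ be the ball with the sets $S_j$, $j\in J$, removed. It is a symmetric convex body of volume at least $1/2$. Its uniform density is $0$ on $D_j$ if $j\in J$, and at least $1$ there otherwise. Adding one element to $J$ changes the law of $n$ observations by at most $2n\omega_1\le1/2$ in total variation. By Assouad's argument, when $J$ is uniformly random, every density estimator has mean $L^1$ error at least $\frac14\sum_j\vol(D_j)\ge c$. By Pinsker's inequality, its mean Kullback--Leibler error is also at least $c$.

Now split the $p$ coordinates into $M\ge cp/\log n$ blocks, each of dimension at least $C\log n$. Let $K$ be the product of independent random bodies of the above kind, one for each block. For a density estimator $\hat q$ on $\bbR^p$, the chain rule writes $\KL(\mu_K\|\hat q)$ as a sum of $M$ averaged conditional divergences. The bodies, observations and conditioning variables in the other blocks are independent of a given block. Thus the preceding bound applies to each term, and
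\begin{equation}
\label{eq:product}
\E\KL(\mu_K\|\hat q)\ge cp/\log n.
\end{equation}
This part of the argument requires only $2\le n\le e^{cp}$.

Given an estimator $\hat f$ of $f_K$, let $\hat q$ be the density of a vector whose direction has density $\hat f$ and whose norm is independent and uniform on $[0,\sqrt p]$. We have $\frac12\bbB\subset K\subset\sqrt p\,\bbB$. So under $\mu_K$ the conditional density of the norm given the direction is at most $2p$, and
\[
\KL(\mu_K\|\hat q)\le\KL(f_K\|\hat f)+\log(2p^{3/2}).
\]
Since $\log n\le cp/\log p$ with $c$ small, \eqref{eq:product} and \eqref{eq:loss-KL} give $R(n,p)\ge c/\log n$.

\subsection{Randomly perturbed balls}
\label{sec:perturbed}

We next show that $R(n,p)\ge c/(k^2\log k)$. If $k>\log p$, this follows from Section \ref{sec:products}, so assume $2\le k\le\log p$. We perturb the ball by a random polynomial, namely the Hamiltonian of the pure spherical spin glass; compare the entropy bounds of \cite{BK25}. Below, $o(1)$ refers to $p\to\infty$, uniformly in $k$.

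Let $m$ be an even integer in $[12k+4,12k+6]$, and let $a^2:=c_1p/(m^2\log m)$ for a small universal $c_1$. Let $\Lambda$ be a tensor of order $m$ on $\bbR^p$ with independent standard normal entries, and put
\[
H(u):=a\langle\Lambda,u^{\otimes m}\rangle,\qquad w(u):=e^{H(u)-a^2/2},\qquad V:=\int w\,d\sigma.
\]
The covariance of $H$ is $a^2(u^Tv)^m$. Let $K$ be the symmetric star-shaped set with radial function $w^{1/p}$. The direction of a uniform point of $K$ has density $f=w/V$.

The set $K$ is convex if $\varrho=e^{-H/p}$ satisfies $\varrho+\varrho''\ge0$ along every great circle, and for this it suffices that $H''\le p$. At a point $u$, in a unit tangent direction $v$, the variable $H''/a$ is normal with variance $3m^2-2m$. As an element of $L^2$, it is $Cm^3$-Lipschitz in $(u,v)$. Dudley's entropy bound gives $\E\sup|H''|\le Cam\sqrt{p\log m}$. Hence $K$ is convex with probability at least $3/4$ if $c_1$ is small.

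Given $H$, let $x_1,\ldots,x_n$ be a uniform sample from $K$, and let $u_0$ be the direction of one more observation. Put $\delta:=n^{-3}$, so that $a^2p^{-m/4}\le\delta$. If $u$ and $v$ are independent with law $\sigma$, then $\Prob(|u^Tv|>t)\le2e^{-pt^2/2}$. As $a^2\le p/8$, it follows that
\[
\iint_{|u^Tv|>p^{-1/4}}\E[w(u)w(v)]\,\sigma(du)\sigma(dv)\le Ce^{-\sqrt p/4}\le\delta.
\]
Consequently, $\E V=1$ and $\Var V\le3\delta$. Let $\Omega$ be the event that $|V-1|\le1/(4n)$ and $|u_i^Tu_j|\le p^{-1/4}$ for all $0\le i<j\le n$. Chebyshev's inequality, the last display and a union bound give $\Prob(\Omega)\ge1-C/n$.

Put $z_i:=\|x_i\|^p$. Given $H$, the joint density of $u_0$ and $(u_i,z_i)_{1\le i\le n}$ is
\[
V^{-(n+1)}\,w(u_0)\prod_{i=1}^n1\{z_i\le w(u_i)\},
\]
and $V^{-(n+1)}\le2$ on $\Omega$. Weighting the law of $H$ by $w(u_0)$ shifts $H(u)$ by $a^2(u_0^Tu)^m$. Hence, for directions satisfying the constraints in $\Omega$,
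\[
\E\Big[w(u_0)\prod_{i=1}^n1\{z_i\le w(u_i)\}\Big]\le\Prob\{z_i\le e^\delta w(u_i)\text{ for }1\le i\le n\}.
\]
The right-hand side does not involve $u_0$. Its integral over $z_1,\ldots,z_n$ is $e^{n\delta}\,\E\prod_{i=1}^nw(u_i)\le e^{2n^2\delta}\le2$. For any estimator $\hat f$ and any value of the sample, the set of $u_0$ with $\log\hat f(u_0)>a^2/4$ has $\sigma$-measure at most $e^{-a^2/4}$. Integrating first over $u_0$, we obtain
\[
\Prob\left(\Omega\cap\{\log\hat f(u_0)>a^2/4\}\right)\le4e^{-a^2/4}=o(1).
\]

Under the weighted law, $H(u_0)$ is $N(a^2,a^2)$. Thus $\Prob(\Omega\cap\{H(u_0)<7a^2/8\})=o(1)$, and $\log f(u_0)\ge3a^2/8-1$ with probability $1-o(1)$. So, with probability at least $1/2$, the set $K$ is convex and $\log\{f(u_0)/\hat f(u_0)\}\ge a^2/9$. By \eqref{eq:loss}, $R(n,p)\ge a^2/(18p)\ge c/(k^2\log k)$.

\subsection{The minimax rate}
\label{sec:minimax}

The two constructions establish the following theorem.

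\begin{theorem}
\label{th:lower}
There is a universal $c>0$ such that, for $p\ge2$, $p^2\le n\le\exp(cp/\log p)$ and $k=\log n/\log p$,
\[
R(n,p)\ge c\left(\frac1{\log n}+\frac1{k^2\log k}\right).
\]
The bound holds even if the observations are known to be uniform on a centrally symmetric convex body. The estimator may use the lengths of the observations and need not be convex.
\end{theorem}

Theorems \ref{th:upper} and \ref{th:lower} give \eqref{eq:summary}. Since $R(n,p)$ is nonincreasing in $n$, they also give the exact condition for consistency.

\begin{corollary}
Let $p\to\infty$ and $n=n(p)$. Then $R(n,p)\to0$ if and only if $\log n/\log p\to\infty$.
\end{corollary}

Finally, log-concave density estimation is a special case of the estimation of $f_K$. Let $q$ be a log-concave density on $\bbR^p$, and let $K\subset\bbR^{p+1}$ be the closure of
\[
\{(tx,t):x\in\bbR^p,\ 0<t\le q(x)^{1/(p+1)}\}.
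\]
The displayed set is a sublevel set of the perspective of the convex function $q^{-1/(p+1)}$, and its volume is $1/(p+1)$. Hence $K$ is a convex body containing the origin. If $x$ has density $q$, the direction of $(x,1)$ has density $f_K$. Apply Theorem \ref{th:upper} to these directions, condition $\hat f_n$ on the upper hemisphere, and map the result back to $\bbR^p$. The last two operations do not increase the divergence. Together with \eqref{eq:product}, this proves the following.

\begin{corollary}
There are universal $c,C>0$ such that, for $p\ge2$ and $(p+1)^{160}\le n\le e^{cp}$,
\[
\frac{cp}{\log n}\le\inf_{\hat q}\sup_q\E\KL(q\|\hat q)\le Cp\,\frac{\log^2k}k\le\frac{Cp\log^3p}{\log n}.
\]
Here $k=\log n/\log p$, the supremum is over all log-concave densities on $\bbR^p$, and the infimum is over all density estimators based on $n$ independent observations, not necessarily log-concave.
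\end{corollary}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that, between polynomial and nearly exponential sample sizes, convex contours with a known center can be estimated with mean relative error $1/\log n$ up to a factor $\log^3p$, and no better. The generator plays no role in the upper bound.

We have not determined the logarithmic factor. This matters most when $n=p^k$ with $k$ fixed, where our bounds leave the risk between $1/(k^2\log k)$ and $(\log^2k)/k$. The exponent $160$ and the other constants have not been optimized.

Our estimator searches a very large finite family, which is defined by choosing representatives. We do not know whether the same rate can be reached in time polynomial in $n$. We have also assumed that the center is known, except in the result for log-concave densities, which needs no center. Whether an unknown center changes the rate for an arbitrary generator in high dimensions is not addressed here.

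\end{document}
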